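\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\bs}{\boldsymbol}
\newcommand{\T}[1]{\bs{\mathcal{#1}}}
\newcommand{\Xh}{\hat{\T{X}}}
\newcommand{\Uh}{\hat{\bs{U}}}
\newcommand{\Ps}{\Psi_{\mathbb{I}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\bs{1}}

\begin{document}

\title{Learning a Permutation or a Unitary Matrix in Tensor SVD: Nearly Sharp Completion Rates for Disordered Slices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning a Permutation or a Unitary Matrix in Tensor SVD}
\institute{}
\maketitle

\begin{abstract}
Completion methods based on the tensor singular value decomposition (t-SVD) depend on the order of the slices. Zheng et al.\ formulated a model that learns a permutation of the slices, and then relaxed the permutation to a unitary matrix. In this work, we ask what this relaxation does to the recovery error. We consider $I\times I\times n$ tensors, with $n\le I$ powers of two, whose unordered slices form a bounded set of dimension $d$ in the nuclear norm, and we observe $\kappa I$ noiseless random entries. Let $d\ge2$ and $1\le\kappa\le c_0n$, where $c_0$ is an absolute constant. Up to logarithmic factors, we determine the worst-case mean absolute error of the global minimizers of both models in their nuclear norm form. It is $\kappa^{-1/(2d)}$ for a learned permutation followed by the Fourier or cosine transform, and $\min\{1,(n/\kappa^2)^{1/d}\}$ for a learned unitary matrix. Thus the relaxation hurts below about $In^{2/3}$ samples and helps above. In addition, we show that the minimax rate is $\kappa^{-1/d}$. It is attained, again up to logarithmic factors, by a learned permutation followed by an explicit Haar--Walsh transform that depends only on $\kappa$ and $n$.
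\end{abstract}

\section{Introduction}

The t-SVD-based methods are widely used to complete image collections and videos \cite{zhang2017,lu2019,song}. They apply a transform, such as the Discrete Fourier Transform (DFT) or the Discrete Cosine Transform (DCT), along one mode and minimize the sum of the nuclear norms of the transformed slices. The output therefore changes when the slices are reordered. This slice permutation variability was studied in \cite{zheng2022}, where the slices are sorted along a short Hamiltonian cycle, and more recently in \cite{ji2026} for clustering.

Zheng et al.\ \cite{zheng2024} proposed to learn the order together with the missing entries. Their model (4) optimizes over a permutation matrix. Since that problem is difficult to solve, their model (5) optimizes over all unitary matrices, a choice related to the data-dependent rank of \cite{kong2021}. Its nuclear norm form is called TC-SL, and its multi-objective form is called MOTC. The larger family of transforms describes the data more cheaply, but it also fits the observed entries more cheaply. This raises two questions: (i) which of the two models recovers disordered data better, and (ii) is either of them optimal?

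Regarding the first question, the recovery theorems of \cite{zhang2017,lu2019,song} take the transform as given, so they do not describe a transform fitted to the same samples. The closest results concern convex tensor norms. For $n\times n\times n$ incoherent tensors of bounded rank, about $n^{3/2}$ samples suffice for exact recovery with the ordinary tensor nuclear norm \cite{yuan2016}. Restricting the rank-one atoms to be incoherent helps at higher orders \cite{yuan2017}, and it gives approximate recovery from nearly linearly many samples \cite{barak2016,gpy2019}. We know of no error bound for the permutation model, and of no comparison with its relaxation.

Regarding the second question, minimax rates under unknown orderings are known for noisy arrays that are smooth in every mode \cite{gao2015,lee2021}. Reordering data before a wavelet transform is also an established idea \cite{ram2011}. These works do not analyze t-SVD-based estimators.

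We answer both questions for $I\times I\times n$ tensors, with $n\le I$ powers of two, whose slices form a set of dimension $d$ (Definition~\ref{def:class}). We observe $m=\kappa I$ noiseless random entries and measure the worst-case mean absolute error of global minimizers. For $d\ge2$ and $1\le\kappa\le c_0n$, and up to logarithmic factors, our contributions are as follows.
\begin{itemize}
\item We show that the permutation model with the DFT or DCT has error $\kappa^{-1/(2d)}$, while TC-SL has error $\min\{1,(n/\kappa^2)^{1/d}\}$. The two rates cross at $m=In^{2/3}$, whatever the value of $d\ge2$. The lower bound for TC-SL also holds for averages of Pareto-optimal points of MOTC.
\item We derive both rates from one formula in terms of the coherence $\mu$ of the transform. The DFT and TC-SL correspond to the two extremes $\mu=1$ and $\mu=n$, and the best value is $\mu\approx\kappa$.
\item We prove that a learned permutation followed by a Haar--Walsh transform of coherence about $\kappa$ has error $\kappa^{-1/d}$, and that no estimator does better. This model does not need to know $d$.
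\end{itemize}
Section~\ref{sec:main} also covers $0<d<2$ and larger sample sizes. All results are statistical, and we do not give an efficient algorithm for finding the global minimizers.

\begin{table}[tb]
\centering
\caption{Notations}\label{tab:not}
\begin{tabular}{|c|l|c|l|}
\hline
Notations & Descriptions & Notations & Descriptions\\ \hline
$\bs X_t$ & $t$-th frontal slice of $\T X$ & $\bs A\circ\bs v$ & tensor with slices $v_t\bs A$\\
$\|\cdot\|_1$, $\|\cdot\|_F$ & entrywise $\ell_1$ and $\ell_2$ norms & $\|\bs A\|_*$, $\|\bs A\|_2$ & nuclear, spectral norm\\
$\one_{\mathbb J}$ & indicator vector of $\mathbb J$ & $\bs e_t$ & coordinate vector\\
$\bs H_k$ & $\pm1$ Sylvester--Hadamard matrix & $\otimes$ & Kronecker product\\
$C$, $c$, $c_0$ & positive absolute constants & $[1:n]$ & $\{1,\dots,n\}$\\ \hline
\end{tabular}
\end{table}

\section{Tensor Completion with Learnable Permutations and Unitary Matrices}

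Table~\ref{tab:not} lists our notations. The constants $C$ and $c$ may change from line to line, and no constant depends on $d$.

\subsection{Tensor Completion Problem}

Throughout, $2\le n\le I$ are powers of two, $N=I^2n$, and $\T M\in\mathbb R^{I\times I\times n}$. We draw $m$ positions independently and uniformly, where $I\le m\le N$, and we write $\kappa=m/I$. Let $\mathbb I$ be the set of positions drawn. The operator $\Ps$ keeps the entries in $\mathbb I$ and sets the others to zero.

\begin{definition}\label{def:class}
For $d>0$, the class $\mathbb M_d$ consists of the tensors $\T M$ with the following two properties. First, $\|\bs M_t\|_*\le I$ for all $t$. Second, for every integer $s\ge1$, the slices of $\T M$ can be covered by $s$ nuclear norm balls of radius $Is^{-1/d}$.
\end{definition}

The scale is that of a rank-one matrix with entries $\pm1$. The class does not depend on the order of the slices, and it involves no incoherence assumption. For example, let $d$ be an integer and let $f$ map $[0,1]^d$ to matrices, with $\|f(\bs x)\|_*\le I$ and $\|f(\bs x)-f(\bs y)\|_*\le I\|\bs x-\bs y\|_\infty$. Any $n$ values of $f$, in any order, form a tensor in $\mathbb M_d$. The case $d=1$ is a shuffled video, and larger $d$ describes images that vary with $d$ hidden parameters.

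An estimator $\Xh$ is a function of the sampled positions and entries. Its risk is
\begin{equation}
\mathcal R_d(\Xh)=\sup_{\T M\in\mathbb M_d}\E\,\frac{\|\Xh-\T M\|_1}{N}.
\end{equation}
The zero estimator has risk $1$.

\subsection{Tensor Completion with a Family of Transforms}

For a real or complex unitary $n\times n$ matrix $\bs U$, let
\[
\|\T X\|_{*,\bs U}=\sum_{j}\Big\|\sum_t U_{jt}\bs X_t\Big\|_*,\qquad
\|\T X\|_{2,\bs U}=\max_{j}\Big\|\sum_t U_{jt}\bs X_t\Big\|_2 .
\]
Given a compact family $\mathbb U$ of unitary matrices, we consider
\begin{equation}\label{eq:model}
\min_{\T X\in\mathbb R^{I\times I\times n},\ \bs U\in\mathbb U}\ \|\T X\|_{*,\bs U}\qquad s.t.\ \Ps(\T X)=\Ps(\T M).
\end{equation}
TC-SL is the case in which $\mathbb U$ consists of all real orthogonal matrices. We write TC-P for the case $\mathbb U=\{\Uh\bs P\}$, where $\Uh$ is fixed and $\bs P$ ranges over the permutation matrices. It is model (4) of \cite{zheng2024} with the rank replaced by the nuclear norm, which is the replacement that turns their model (5) into TC-SL.

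\subsection{Transforms with a Prescribed Coherence}

\begin{definition}\label{def:level}
Let $1\le\mu\le n$. A unitary matrix $\Uh$ has \emph{coherence level} $\mu$ if, for all $j$, $t$ and all intervals $\mathbb J\subset[1:n]$,
\begin{gather*}
|\hat U_{jt}|\le\sqrt{2\mu/n},\qquad \|\Uh\bs e_t\|_1\le8\sqrt{n/\mu},\\
\|\Uh\one_{\mathbb J}\|_1\le8\log_2(2n)\big(\sqrt{|\mathbb J|}+\sqrt{n/\mu}\big).
\end{gather*}
\end{definition}

For a power of two $\mu\le n$, cut $[1:n]$ into $\mu$ consecutive blocks of length $b=n/\mu$. Let $\bs W_\mu$ be the orthogonal matrix with the following rows:
\begin{itemize}
\item the $\mu$ vectors of the orthonormal Haar basis that are constant on every block;
\item for each block, the $b-1$ non-constant rows of $\bs H_b/\sqrt b$, placed on that block.
\end{itemize}
This is one of the Haar--Walsh wavelet packet bases \cite{coifman1992}. In particular, $\bs W_1$ is the Walsh transform and $\bs W_n$ is the Haar transform.

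\begin{property}\label{pr:level}
The unitary DFT and the orthogonal DCT-II have coherence level $1$, and $\bs W_\mu$ has coherence level $\mu$.
\end{property}

\section{Error Analysis}\label{sec:main}

In this section, we state the error bounds. Their proofs, and that of Property~\ref{pr:level}, are in the supplementary material. The lower bounds use one of two sampling ranges, where $c_0$ is a sufficiently small absolute constant:
\[
\text{(R1)}\quad m\le c_0I^2;\qquad\qquad \text{(R2)}\quad d\ge2\ \text{ and }\ m\le c_0N .
\]

\subsection{Error Rates of TC-P and TC-SL}

Define
\begin{gather}
\lambda_\mu=\max\Big\{\frac1{\sqrt\kappa},\frac{\sqrt\mu}{\kappa}\Big\},\qquad
w_\mu(s)=\max\Big\{\sqrt s,\frac{s}{\sqrt\mu}\Big\},\notag\\
\phi_\mu=\max_{s\in\{1,2,4,\dots,n\}}\ s^{-1/d}\min\{1,\lambda_\mu w_\mu(s)\}.\label{eq:phi}
\end{gather}

\begin{theorem}\label{th:main}
Let $d>0$, and let $\Xh$ be any estimator that returns a global minimizer of \eqref{eq:model} in one of the following cases.
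\begin{itemize}
\item[(A)] The model is TC-P, and $\Uh$ has coherence level $\mu$.
\item[(B)] The model is TC-SL, and $\mu=n$.
\item[(C)] The family $\mathbb U$ consists of all real orthogonal matrices with $\max|U_{jt}|\le\sqrt{2\mu/n}$, where $\mu\le n$ is a power of two and $n^2\le I$.
\end{itemize}
Then the following bounds hold.
\begin{itemize}
\item[(i)] $\mathcal R_d(\Xh)\le C\phi_\mu\ln^{9/2}I$.
\item[(ii)] $\mathcal R_d(\Xh)\ge c\,\phi_\mu$ under (R1), and also under (R2) if $\mu\in\{1,n\}$.
\end{itemize}
\end{theorem}

The two quantities in \eqref{eq:phi} are values of the objective, in units of $\sqrt N$ times the size of an entry. Representing $s$ unrelated groups of rank-one slices costs about $w_\mu(s)$. Keeping the observed entries and filling in zeros costs at most about $1/\lambda_\mu$. The model resolves $s$ groups only if the first cost is the smaller one. A small $\mu$ mixes the groups, so their ranks add up and the first cost rises. A large $\mu$ makes isolated entries cheap, so the second cost falls.

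\subsection{A Minimax Optimal Model}

Let $\mu^*$ be the largest power of two that does not exceed $\min\{\kappa,n\}$, and let
\[
\phi_*=\max_{s\in\{1,2,4,\dots,n\}}\ s^{-1/d}\min\{1,\sqrt{s/\kappa}\}.
\]

\begin{theorem}\label{th:minimax}
Let $d>0$, and assume (R1) or (R2).
\begin{itemize}
\item[(i)] Every estimator has risk at least $\phi_*/4$.
\item[(ii)] We have $\phi_{\mu^*}=\phi_*$. Hence the risk of TC-P with $\Uh=\bs W_{\mu^*}$ is within a factor $C\ln^{9/2}I$ of the minimax risk. The same holds for case (C) with $\mu=\mu^*$ if $n^2\le I$, and for TC-SL if $\kappa\ge n$.
\end{itemize}
\end{theorem}

When $n^2\le I$, the discrete constraint is therefore not needed. It is enough to add an entrywise bound on the learned matrix to TC-SL.

\subsection{Multi-Objective and Fixed-Transform Models}

For third-order tensors, MOTC has three objectives. They are the norms $\|\cdot\|_{*,\bs U}$ taken along the three modes, and we let each have its own learned orthogonal matrix. The solver of \cite{zheng2024} returns an average of non-dominated points. Neither the additional objectives nor averaging over the exact Pareto set improves on the rate of TC-SL.

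\begin{proposition}\label{pr:motc}
Let $d>0$.
\begin{itemize}
\item[(i)] Under (R1) or (R2), every estimator that returns a convex combination of Pareto-optimal tensors of MOTC has risk at least $c\,\phi_n$.
\item[(ii)] If $\mathbb U$ is a single unitary matrix and $\kappa\le cn/\ln I$, then every estimator that returns a minimizer of \eqref{eq:model} has risk at least $1/2$.
\end{itemize}
\end{proposition}

\section{Comparison of the Models}

In this section, we evaluate the rates. Assume first that $\kappa\le\min\{n,c_0I\}$. The equation $\lambda_\mu w_\mu(s)=1$ has the solution
\begin{equation}\label{eq:smu}
s_\mu=\min\{\sqrt{\mu\kappa},\ \kappa^2/\mu\}\le\kappa .
\end{equation}
For $d\ge2$, the function $s^{-1/d}w_\mu(s)$ is nondecreasing, so $\phi_\mu$ equals $\min\{1,s_\mu^{-1/d}\}$ up to a factor $2$. The same holds for $d\ge1$ when $\mu=1$. In the remaining entries of Table~\ref{tab:rates}, the maximum is attained at $s=1$.

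\begin{table}[tb]
\centering
\caption{Risk up to logarithmic factors, for $1\le\kappa\le\min\{n,c_0I\}$.}\label{tab:rates}
\begin{tabular}{l@{\quad}c@{\quad}c@{\quad}c}
\toprule
Model & $d\le1$ & $1\le d\le2$ & $d\ge2$\\ \midrule
TC-P, DFT or DCT & $\kappa^{-1/2}$ & $\kappa^{-1/(2d)}$ & $\kappa^{-1/(2d)}$\\
TC-SL & $\min\{1,\sqrt n/\kappa\}$ & $\min\{1,\sqrt n/\kappa\}$ & $\min\{1,(n/\kappa^2)^{1/d}\}$\\
TC-P, $\bs W_{\mu^*}$ & $\kappa^{-1/2}$ & $\kappa^{-1/2}$ & $\kappa^{-1/d}$\\ \midrule
Minimax risk & $\kappa^{-1/2}$ & $\kappa^{-1/2}$ & $\kappa^{-1/d}$\\ \bottomrule
\end{tabular}
\end{table}

\subsubsection{Results Analysis}
We fix $d$ and ignore logarithmic factors. The error of TC-P starts to fall at $m\approx I$, and that of TC-SL only at $m\approx I\sqrt n$. Both improve on a fixed transform, which needs $m$ of order $In$ at least.

For a shuffled video ($d=1$), the permutation model with the DFT is already optimal, and the relaxation multiplies its error by $\min\{\sqrt\kappa,\sqrt{n/\kappa}\}$. For $d\ge2$, the two models exchange places at $\kappa=n^{2/3}$. There both have error $n^{-1/(3d)}$, while TC-P with $\bs W_{\mu^*}$ has error $n^{-2/(3d)}$. By \eqref{eq:smu}, $s_\mu$ reaches $\kappa$ only at $\mu=\kappa$, so the best coherence grows with the sample size.

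With more samples, the relaxation is justified. Under (R2), TC-SL is optimal for $\kappa\ge n$, with error $n^{1/2-1/d}\kappa^{-1/2}$. For $\kappa\ge n^2$, the error of TC-P with the DFT is larger by a factor $\sqrt n$. The experiments of \cite{zheng2024} use sampling rates of at least $0.3$, far above the range in which we show that TC-SL fails.

\section{Conclusions}

In this work, we compared learning a permutation with learning a unitary matrix in t-SVD-based completion. For $n\le I$ square slices of intrinsic dimension $d$, and in the sampling ranges (R1) and (R2), we determined the worst-case error of both models up to logarithmic factors. They are the two ends of a trade-off in the coherence of the transform, and a coherence of about $\min\{m/I,n\}$ is minimax optimal up to the same factors.

The logarithmic gaps, the case $n>I$, and case (C) with $n^2>I$ remain open. So does efficient computation. For $I=n$, the range in which TC-P succeeds and TC-SL fails lies below $n^{3/2}$ samples, where there is evidence that noisy tensor completion is computationally hard \cite{barak2016}.

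\appendix
\section*{Supplementary Material}

\section{Preliminaries}

The upper bound follows a known scheme for minimum-norm interpolation \cite{koehler2021}: construct one interpolant of small norm, and then control all interpolants of that norm. Rademacher bounds for the nuclear norm with the absolute loss go back to the matrix case; see \cite{foygel2011}.

We use the scalar Bernstein and Hoeffding inequalities and the following three published results. Here $\sigma_1,\dots,\sigma_m$ are independent uniform signs, independent of all other variables.
\begin{itemize}
\item[(F1)] \cite[Theorem 6.1.1]{tropp2015}. Let $\bs Z_\ell$ be independent centered complex $q\times q$ matrices with $\|\bs Z_\ell\|_2\le\beta$. If $\|\sum\E\bs Z_\ell\bs Z_\ell^*\|_2\le v$ and $\|\sum\E\bs Z_\ell^*\bs Z_\ell\|_2\le v$, then
\[
\E\Big\|\sum\bs Z_\ell\Big\|_2\le\sqrt{2v\ln(2q)}+\tfrac13\beta\ln(2q).
\]
\item[(F2)] \cite[Theorem 2.1 with $\alpha=1$]{bbm2005}. Let $\xi_1,\dots,\xi_m$ be i.i.d., and let $f$ range over a class of $[0,\tau]$-valued functions with $\mathrm{Var}f(\xi_1)\le v$. For $x>0$, with probability at least $1-e^{-x}$,
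\[
\sup_f\Big(\E f-\frac1m\sum_\ell f(\xi_\ell)\Big)\le\frac4m\,\E\sup_f\sum_\ell\sigma_\ell f(\xi_\ell)+\sqrt{\frac{2vx}m}+\frac{4\tau x}{3m}.
\]
\item[(F3)] Contraction (\cite{lt1991}, in the form stated in \cite[Appendix]{bbm2005}). If $\psi$ is $1$-Lipschitz and $\bs z$ ranges over a bounded subset of $\mathbb R^m$, then $\E\sup_{\bs z}\sum\sigma_\ell\psi(z_\ell)\le\E\sup_{\bs z}\sum\sigma_\ell z_\ell$.
\end{itemize}

The following facts are immediate from unitarity and the corresponding facts for matrices:
\begin{gather}
\|\T X\|_F\le\|\T X\|_{*,\bs U}\le\sqrt{nI}\,\|\T X\|_F,\qquad
\|\bs A\circ\bs v\|_{*,\bs U}=\|\bs A\|_*\|\bs U\bs v\|_1,\label{eq:basic}\\
\langle\T X,\T Y\rangle\le\|\T X\|_{*,\bs U}\|\T Y\|_{2,\bs U}.\label{eq:dual}
\end{gather}
Let $\|\T X\|_{\mathrm{sp}}$ be the maximum of $\sum X_{ijt}x_iy_jz_t$ over real unit vectors $\bs x,\bs y,\bs z$. For real orthogonal $\bs U$ we have $\|\T X\|_{2,\bs U}\le\|\T X\|_{\mathrm{sp}}$, and the same holds along the other two modes.

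\subsubsection{Proof of Property~\ref{pr:level}}
For the DFT and the DCT, the first two conditions are clear. For an interval $\mathbb J$ and $0<|\theta|\le\pi$, we have $|\sum_{t\in\mathbb J}e^{\mathrm i\theta t}|\le\pi/|\theta|$. The nonzero frequencies are $\pm2\pi j/n$ with $j\le n/2$ for the DFT, and $\pi j/n$ with $j<n$ for the DCT. Summing over them and adding the constant row gives
\[
\|\Uh\one_{\mathbb J}\|_1\le\sqrt n+\sqrt{2n}\,(1+\ln n)\le3\sqrt n\log_2(2n).
\]

The entries of $\bs W_\mu$ are at most $b^{-1/2}=\sqrt{\mu/n}$ in modulus. Let $\mathbb J$ be a dyadic interval. A non-constant Haar vector is orthogonal to $\one_{\mathbb J}$ unless its support strictly contains $\mathbb J$. If that support has length $2^a|\mathbb J|$, the inner product has modulus $2^{-a/2}\sqrt{|\mathbb J|}$. Together with the constant row, the Haar rows thus contribute at most $4\sqrt{|\mathbb J|}$.

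The Hadamard rows contribute nothing if $|\mathbb J|\ge b$. Otherwise $\mathbb J$ lies in one block, and $\bs H_b=\bs H_{b/|\mathbb J|}\otimes\bs H_{|\mathbb J|}$ shows that there are at most $b/|\mathbb J|$ nonzero coefficients, each of modulus $|\mathbb J|/\sqrt b$. Hence $\|\bs W_\mu\one_{\mathbb J}\|_1\le4\sqrt{|\mathbb J|}+\sqrt b$. Taking $|\mathbb J|=1$ gives the second condition. The third follows because every interval is a disjoint union of at most $2\log_2(2n)$ dyadic intervals. \qed

\subsubsection{Common Setting}
In the proof of Theorem~\ref{th:main}, we write $\lambda$, $w$, $\phi$ for $\lambda_\mu$, $w_\mu$, $\phi_\mu$, and we set $\Uh=\bs W_\mu$ in cases (B) and (C). In all three cases, $\Uh$ has coherence level $\mu$, the family $\mathbb U$ contains every $\Uh\bs P$, and every member of $\mathbb U$ has entries of modulus at most $\sqrt{2\mu/n}$.

Let $\T Z$ have at most $m$ nonzero entries, so that $\|\T Z\|_1\le\sqrt m\|\T Z\|_F$. Applying \eqref{eq:basic} to $\T Z$, and also to each of its entries, gives
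\begin{equation}\label{eq:sparse}
\|\T Z\|_{*,\Uh\bs P}\le\min\big\{\sqrt{nI},\,8\sqrt{mn/\mu}\big\}\|\T Z\|_F\le\frac8\lambda\sqrt{\frac Nm}\,\|\T Z\|_F .
\end{equation}

\section{Proof of Theorem~\ref{th:main}(i)}

\begin{lemma}\label{lem:order}
For every $\T M\in\mathbb M_d$, there are a permutation matrix $\bs P$ and a tensor $\T S$ such that
\[
\|\T M-\T S\|_F\le\sqrt N\phi,\qquad \|\T S\|_{*,\Uh\bs P}\le C\,\frac{\sqrt N\phi}{\lambda}\ln^2I .
\]
\end{lemma}

\begin{proof}
Let $L\ge0$ be the least integer such that $\lambda w(2^L)\ge1$ or $2^L=n$. If $L=0$, then $\phi=1$ and we take $\T S=\bs0$. Assume $L\ge1$, and put $r_l=I2^{-l/d}$.

Let $\mathbb T_0=\{\bs0\}$. For $1\le l\le L$, choose a set $\mathbb T_l$ of at most $2^l$ matrices such that every slice is within nuclear distance $r_l$ of $\mathbb T_l$. Discard the members that are not within $r_l$ of any slice. If $2^L=n$, take $\mathbb T_L$ to be the set of slices itself. Let $\bs S_t$ be a member of $\mathbb T_L$ nearest to $\bs M_t$. If $2^L=n$, then $\T S=\T M$. Otherwise $\lambda w(2^L)\ge1$, so $\|\bs M_t-\bs S_t\|_F\le r_L\le I\phi$. This proves the first bound.

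Give each $\bs B\in\mathbb T_l$, $l\ge1$, a parent $\bs B'\in\mathbb T_{l-1}$ with $\|\bs B-\bs B'\|_*\le r_l+r_{l-1}\le2r_{l-1}$. Treating the levels as disjoint, and attaching each index $t$ to $\bs S_t$, we obtain a rooted tree. Let $\mathbb J_{\bs B}$ be the set of indices below $\bs B$. Then
\[
\T S=\sum_{l=1}^L\sum_{\bs B\in\mathbb T_l}(\bs B-\bs B')\circ\one_{\mathbb J_{\bs B}}.
\]
Let $\bs P$ list the indices in depth-first order, so that every nonempty $\mathbb J_{\bs B}$ becomes an interval. The sets on one level are disjoint, so
\[
\sum_{\bs B\in\mathbb T_l}\big(\sqrt{|\mathbb J_{\bs B}|}+\sqrt{n/\mu}\big)\le\sqrt n\,\big(2^{l/2}+2^l/\sqrt\mu\big)\le4\sqrt n\,w(2^{l-1}).
\]
By \eqref{eq:basic} and Definition~\ref{def:level}, level $l$ contributes at most
\[
64\log_2(2n)\sqrt N\,2^{-(l-1)/d}\,w(2^{l-1})
\]
to $\|\T S\|_{*,\Uh\bs P}$. Since $\lambda w(2^{l-1})<1$, this is at most $64\log_2(2n)\sqrt N\phi/\lambda$. There are at most $\log_2n$ levels. \qed
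\end{proof}

Let $\xi_\ell=(i_\ell,j_\ell,t_\ell)$ be the sampled positions, and let $\T E=\sum_\ell\sigma_\ell(\bs e_{i_\ell}\bs e_{j_\ell}^T)\circ\bs e_{t_\ell}$. Estimates like the second one below are known \cite{yuan2016,yuan2017}. We include a short proof of the form we need.

\begin{lemma}\label{lem:rad}
If $\bs U$ is unitary and $\max|U_{jt}|\le\sqrt{2\mu/n}$, then
\[
\E\|\T E\|_{2,\bs U}\le C\,\frac{\sqrt\kappa+\sqrt\mu}{\sqrt n}\ln I .
\]
Moreover, $\E\|\T E\|_{\mathrm{sp}}\le C\,(\sqrt{\kappa/n}+1)\ln^{5/2}I$.
\end{lemma}

\begin{proof}
We have $\|\T E\|_{2,\bs U}=\|\sum_\ell\bs Z_\ell\|_2$, where $\bs Z_\ell=\sigma_\ell\,\mathrm{diag}(\bs U\bs e_{t_\ell})\otimes\bs e_{i_\ell}\bs e_{j_\ell}^T$. Both $\E\bs Z_\ell\bs Z_\ell^*$ and $\E\bs Z_\ell^*\bs Z_\ell$ equal the identity divided by $nI$. So (F1) applies with $q=nI$, $v=\kappa/n$ and $\beta=\sqrt{2\mu/n}$, which proves the first bound.

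For the second bound, let $y_1\ge\dots\ge y_q\ge y_{q+1}=0$, with $q\le I$ and $\sum y_a^2\le1$. Then $\bs y=\sum_a(y_a-y_{a+1})\one_{[1:a]}$, and
\[
\sum_a(y_a-y_{a+1})\sqrt a=\sum_ay_a(\sqrt a-\sqrt{a-1})\le\sqrt{1+\ln I}.
\]
Applying this to the sorted positive and negative parts of three unit vectors gives
\begin{equation}\label{eq:box}
\|\T E\|_{\mathrm{sp}}\le C\ln^{3/2}I\ \max_{\mathbb S}\frac{|\T E(\mathbb S)|}{\sqrt{|\mathbb S|}}.
\end{equation}
Here $\mathbb S$ ranges over products of three nonempty index sets, and $\T E(\mathbb S)$ is the sum of the entries of $\T E$ in $\mathbb S$.

Let $a_1\le a_2\le a_3$ be the sizes of the three sets. At most $I^{3a_3}$ products have a given value of $a_3$. Each $\T E(\mathbb S)$ is a sum of independent centered variables bounded by $1$, with total variance $m|\mathbb S|/N$. Note that $ma_3/N\le\kappa/n$. Also, there are at most $3I^2$ fibers, and each receives at most $\kappa/n$ samples in expectation. By Bernstein's inequality and a union bound, the following hold with probability at least $1-CI^{-4}$:
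\begin{itemize}
\item $|\T E(\mathbb S)|\le C\sqrt{|\mathbb S|(\kappa/n)\ln I}+Ca_3\ln I$ for all $\mathbb S$;
\item every fiber receives at most $D=C(\kappa/n+\ln I)$ samples.
\end{itemize}
The second event gives $|\T E(\mathbb S)|\le a_1a_2D$. Since $\min\{a_3\ln I,\,a_1a_2D\}\le\sqrt{|\mathbb S|D\ln I}$, the two events together give $|\T E(\mathbb S)|\le C\sqrt{|\mathbb S|D\ln I}$. We insert this in \eqref{eq:box}. Outside these events, we use $\|\T E\|_{\mathrm{sp}}\le m\le I^3$. \qed
\end{proof}

\begin{lemma}\label{lem:interp}
Let $\mathbb K=\{\T A\in\mathbb R^{I\times I\times n}:\min_{\bs U\in\mathbb U}\|\T A\|_{*,\bs U}\le1\}$, and let
\[
\Theta=\sup\big\{\|\T A-\T A'\|_1/N:\ \T A,\T A'\in\mathbb K,\ \Ps(\T A)=\Ps(\T A')\big\}.
\]
Then $(\E\,\Theta^2)^{1/2}\le C\lambda N^{-1/2}\ln^{5/2}I$.
\end{lemma}

\begin{proof}
We first write $\mathbb K$ as a union of $Q$ symmetric subsets $\mathbb K_a$, with $\ln Q\le CI\ln I$, such that
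\begin{equation}\label{eq:omega}
\E\sup_{\T A\in\mathbb K_a}\langle\T E,\T A\rangle\le\omega:=C\,\frac{\sqrt\kappa+\sqrt\mu}{\sqrt n}\ln^{5/2}I .
\end{equation}
In case (A), take the $n!$ unit balls. In case (B), take $\mathbb K$ itself.

In case (C), take an $n^{-1/2}$-net of $\mathbb U$ in the spectral norm, contained in $\mathbb U$. By the volume bound, it can be chosen with at most $(1+2\sqrt n)^{n^2}$ points, and $n^2\le I$. If $\|\bs U'-\bs U\|_2\le n^{-1/2}$, then the columns of $\bs U'\bs U^T$ have $\ell_1$ norm at most $2$, and so $\|\T A\|_{*,\bs U'}\le2\|\T A\|_{*,\bs U}$. We take the sets $\{\T A\in\mathbb K:\|\T A\|_{*,\bs U'}\le2\}$, with $\bs U'$ in the net. In each case, \eqref{eq:omega} follows from \eqref{eq:dual} and Lemma~\ref{lem:rad}.

Put $x=\ln(Q^2N)$ and $\tau=\sqrt{m/(Nx)}$. Fix two of the subsets. For $\T D\in\mathbb K_a-\mathbb K_{a'}$, let $f_{\T D}(\xi)=\min\{|D_\xi|,\tau\}$. Since $\|\T D\|_F\le2$, its variance is at most $4/N$. By (F3), $\E\sup_{\T D}\sum_\ell\sigma_\ell f_{\T D}(\xi_\ell)\le2\omega$. Also, the inequality $|z|\le\min\{|z|,\tau\}+z^2/(4\tau)$ gives
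\[
\|\T D\|_1/N\le\E f_{\T D}+1/(N\tau).
\]
If $\Ps(\T D)=\bs0$, then $f_{\T D}$ vanishes at every sample. By (F2) and a union bound over the $Q^2$ pairs, with probability at least $1-1/N$,
\[
\Theta\le\frac{8\omega}m+\sqrt{\frac{8x}{Nm}}+\frac{4\tau x}{3m}+\frac1{N\tau}\le\frac{8\omega}m+6\sqrt{\frac x{Nm}} .
\]
Here $\omega/m\le C\lambda N^{-1/2}\ln^{5/2}I$, and $x/m\le C\ln I/\kappa\le C\lambda^2\ln I$. On the remaining event, we use $\Theta\le2/\sqrt N$ and $1/N\le1/\kappa\le\lambda^2$. \qed
\end{proof}

We now prove Theorem~\ref{th:main}(i). Take $\bs P$ and $\T S$ from Lemma~\ref{lem:order}; they do not depend on the sample. Put $\T G=\T M-\T S$. The tensor $\T Y=\T S+\Ps(\T G)$ is feasible for \eqref{eq:model}, and
\[
\|\T Y-\T M\|_1\le\|\T G\|_1\le\sqrt N\|\T G\|_F\le N\phi .
\]
Let $R=\|\T Y\|_{*,\Uh\bs P}$. We have $\E\|\Ps(\T G)\|_F^2\le(m/N)\|\T G\|_F^2\le m\phi^2$. Hence \eqref{eq:sparse} and Lemma~\ref{lem:order} give
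\[
(\E R^2)^{1/2}\le C\,\frac{\sqrt N\phi}\lambda\ln^2I .
\]
Every global minimizer $\Xh$ lies in $R\,\mathbb K$, as does $\T Y$, and the two agree on $\mathbb I$. Therefore $\|\Xh-\T M\|_1/N\le\Theta R+\phi$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:interp} bound the expectation by $C\phi\ln^{9/2}I$. \qed

\section{Proofs of the Lower Bounds}

We use two observations.
\begin{itemize}
\item[(O1)] A tensor with at most $s$ distinct slices, each of nuclear norm at most $Is^{-1/d}$, belongs to $\mathbb M_d$. To cover it with fewer than $s$ balls, use one ball centered at $\bs0$. With $s$ or more balls, use the slices as centers.
\item[(O2)] If $\T M$ has entries $\pm\varepsilon$ and $\langle\T X,\T M\rangle\le\varepsilon^2N/2$, then $\|\T X-\T M\|_1/N\ge\varepsilon/2$. Indeed, $\varepsilon\|\T M-\T X\|_1\ge\langle\T M-\T X,\T M\rangle\ge\varepsilon^2N/2$.
\end{itemize}
Given powers of two $s\le n$ and $k$, we put $\varepsilon=s^{-1/d}k^{-1/2}$, and we split $[1:n]$ into groups $\mathbb J_1,\dots,\mathbb J_s$ of size $n/s$.

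\subsubsection{Proof of Theorem~\ref{th:minimax}}
(i) Let $s$ be the largest maximizer in the definition of $\phi_*$, and let $k\ge1$ be the least power of two with $sk\ge2\kappa$. Then $k=1$ or $k<4\kappa/s$, so $\varepsilon\ge\phi_*/2$.

We check that $k\le I$. Under (R1), this follows from $4\kappa\le I$. Under (R2), the maximized function is nondecreasing for $s\le\kappa$, so $s\ge\min\{n,\kappa/2\}$ and $k\le\max\{8,4c_0I\}$. This is at most $I$, because $1\le\kappa\le c_0I^2$ forces $I\ge8$.

Let $\bs Z_1,\dots,\bs Z_s$ be $I\times k$ matrices of independent uniform signs. For $t\in\mathbb J_g$, let $\bs M_t$ be $\varepsilon\bs Z_g$ with every column repeated $I/k$ times. It has rank at most $k$ and Frobenius norm $\varepsilon I$. Hence $\|\bs M_t\|_*\le Is^{-1/d}$, and $\T M\in\mathbb M_d$ by (O1).

There are $skI\ge2m$ signs, and each fills the same number of entries. So at least half of the entries carry a sign that was never observed. Given the observations, every estimate of such an entry has expected absolute error at least $\varepsilon$. The risk is therefore at least $\varepsilon/2\ge\phi_*/4$.

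(ii) Since $\mu^*\le\kappa$, we have $\lambda_{\mu^*}=\kappa^{-1/2}$. For $s\le\mu^*$, this gives $\lambda_{\mu^*}w_{\mu^*}(s)=\sqrt{s/\kappa}$. A power of two $s$ with $\mu^*<s\le n$ exceeds $\kappa$, so both minima equal $1$. Thus $\phi_{\mu^*}=\phi_*$. The remaining claims follow from Theorem~\ref{th:main}(i) and Property~\ref{pr:level}, since $\mu^*=n$ when $\kappa\ge n$. \qed

\subsubsection{Proof of Theorem~\ref{th:main}(ii)}
First let $\mu=n$ and $\kappa>c_0n$. Then $\lambda\le(c_0\kappa)^{-1/2}$ and $w(s)=\sqrt s$, so $\phi_n\le c_0^{-1/2}\phi_*$, and Theorem~\ref{th:minimax}(i) gives the claim. Since $\kappa\le c_0n$ implies (R1), it remains to treat (R1), and (R2) with $\mu=1$.

Let $s$ be the largest maximizer in \eqref{eq:phi}, and let $k\ge1$ be the least power of two with
\begin{equation}\label{eq:k}
\lambda\,w(s)\sqrt k\ge24 .
\end{equation}
Then $k=1$ or $k<1152/(\lambda w(s))^2$, so $\varepsilon\ge\phi/34$.

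We check that $sk\le I$. This is clear if $k=1$. Otherwise $sk\le1152\,\kappa s/w(s)^2$. Under (R1), this is at most $1152\kappa\le I$. Under (R2) with $\mu=1$, we have $w(s)=s$ and $\lambda=\kappa^{-1/2}$, and the maximized function is nondecreasing for $s\le\sqrt\kappa$. Hence $s\ge\min\{n,\sqrt\kappa/2\}$, and
\[
sk\le1152\max\{\kappa/n,\,2\sqrt\kappa\}\le1152\max\{c_0,\,2\sqrt{c_0}\}\,I\le I .
\]

We can therefore choose distinct columns $\bs h_1,\dots,\bs h_s$ of $\bs H_{I/k}$. Define
\[
\bs A_g=\bs H_k\otimes\bs h_g\bs h_g^T,\qquad \T M=\varepsilon\sum_{g=1}^s\bs A_g\circ\one_{\mathbb J_g}.
\]
The entries of $\T M$ are $\pm\varepsilon$, and $\|\bs A_g\|_*=I\sqrt k$, so $\T M\in\mathbb M_d$ by (O1). The vectors $\bs h_g$ are orthogonal. Hence, for every $\bs u\in\mathbb C^n$,
\begin{equation}\label{eq:op}
\Big\|\sum_tu_t\bs M_t\Big\|_2=\frac{\varepsilon I}{\sqrt k}\,\max_g\Big|\sum_{t\in\mathbb J_g}u_t\Big| .
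\end{equation}
If $\bs u$ is a row of some $\bs U\in\mathbb U$, then the maximum is at most
\[
\min\Big\{\sqrt{\frac ns},\ \frac ns\sqrt{\frac{2\mu}n}\Big\}\le\frac{\sqrt{2n}}{w(s)} .
\]
So $\|\T M\|_{2,\bs U}\le\varepsilon\sqrt{2N}/(w(s)\sqrt k)$ for every $\bs U\in\mathbb U$.

The tensor $\Ps(\T M)$ is feasible, so by \eqref{eq:sparse} the optimal value of \eqref{eq:model} is at most $8\varepsilon\sqrt N/\lambda$. By \eqref{eq:dual} and \eqref{eq:k}, every global minimizer satisfies
\[
\langle\Xh,\T M\rangle\le\frac{8\sqrt2\,\varepsilon^2N}{\lambda w(s)\sqrt k}\le\frac{\varepsilon^2N}2 .
\]
By (O2), its error is at least $\varepsilon/2\ge\phi/68$. This holds for every choice of the $m$ positions. \qed

\subsubsection{Proof of Proposition~\ref{pr:motc}}
(i) If $\kappa>c_0n$, we use Theorem~\ref{th:minimax}(i) as in the preceding proof. Otherwise, take $s$, $k$ and $\T M$ from that proof with $\mu=n$. Then $\lambda=\sqrt N/m$ and $w(s)=\sqrt s$, and \eqref{eq:op} gives $\|\T M\|_{\mathrm{sp}}\le\varepsilon\sqrt{N/(sk)}$.

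With identity transforms, all three objectives of the feasible tensor $\Ps(\T M)$ are at most $\|\Ps(\T M)\|_1\le m\varepsilon$. A Pareto-optimal tensor $\T X$ thus has at least one objective that is at most $m\varepsilon$. Using \eqref{eq:dual} along that mode,
\[
\langle\T X,\T M\rangle\le m\varepsilon\|\T M\|_{\mathrm{sp}}\le\frac{\varepsilon^2N}{\lambda\sqrt{sk}}\le\frac{\varepsilon^2N}{24}.
\]
This inequality is preserved by convex combinations, and (O2) gives the claim.

(ii) Let $\mathbb U=\{\bs U\}$. By Hoeffding's inequality and a union bound, some $\bs z\in\{\pm1\}^n$ satisfies $\|\bs U\bs z\|_\infty\le C\sqrt{\ln I}$. Let $\bs A$ be the $I\times I$ all-ones matrix, and let $\T M=\bs A\circ\bs z$. It has at most two distinct slices, each of nuclear norm $I$, so it belongs to $\mathbb M_d$. Moreover, $\|\T M\|_{2,\bs U}\le CI\sqrt{\ln I}$. Every minimizer satisfies $\|\Xh\|_{*,\bs U}\le\|\Ps(\T M)\|_{*,\bs U}\le\sqrt{nIm}$. Hence
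\[
\langle\Xh,\T M\rangle\le CN\sqrt{\kappa\ln I/n}\le N/2,
\]
and (O2) applies with $\varepsilon=1$. \qed

\end{document}
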